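\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}(\mathbb{R}^{+})}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\Large\bf Optimal Unbiased Estimation of Cumulative Cost\\[2pt] from a Single Inequality}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
An expected infinite-horizon cumulative cost can be estimated without bias by stopping the simulation at a random horizon and reweighting. Cui, Fu, Peng and Zhu found the optimal distribution of the horizon under three criteria: variance plus a penalty on work, variance under a fixed budget, and the work-variance product. We derive all three solutions from one inequality, which is proved by cutting a function at a level and applying Cauchy--Schwarz to the lower part. Each criterion corresponds to one choice of the level. The proof uses no optimal control and takes no derivatives. A fourth choice of the level shows that fixed truncation has the smaller mean squared error when costs are non-negatively correlated.
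\end{abstract}

\section{Introduction}

\emph{Motivation and Problem Formulation.}
Let $X$ be a stochastic process that incurs cost at rate $g(X_s,s)$. The quantity to be estimated is
\[
\alpha:=\E\left[\int_0^\infty g(X_s,s)\,ds\right].
\]
A simulation has to stop, and stopping at a fixed time generally creates bias. One remedy is to stop at an independent random time $N$ and divide the cost at time $s$ by the probability that $N>s$. The distribution of $N$ then governs both the variance of the estimator and the expected work $\E[N]$.

The main result of \citet{CFPZ}, stated as their Theorems 1--3, gives the best distribution for three ways of trading variance against work. They treat a linear penalty on work by pointwise minimization, and a fixed budget by an infinite-horizon maximum principle. For the work-variance product, they substitute the fixed-budget solution and solve a second optimization problem by differentiation. Yet the three answers belong to the same one-parameter family, which suggests a question:
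\begin{quote}
\textit{Is there one elementary inequality from which all three optima can be read off?}
\end{quote}

There is. For each level $\theta>0$ we give explicit numbers $A(\theta)$ and $L(\theta)$ such that
\[
\text{variance}\ \geq\ 2A(\theta)-\alpha^2+\frac{2\theta L(\theta)^2}{\text{work}},
\]
with equality for an explicit distribution whose work is $L(\theta)$. For a penalty $\lambda$, take $\theta=\lambda/2$. For a budget $m$, take $L(\theta)=m$. For the product, take $2A(\theta)=\alpha^2$.

\emph{Related Literature.}
Randomized estimators of time integrals were studied by \citet{Glynn}, and of infinite sums by \citet{McLeish} and \citet{RG}, who give square-root rules for the tail of $N$. The ingredients of our argument are classical. Minimizing variance times cost by Cauchy--Schwarz is a standard device of survey sampling \citep{Stuart}, and probabilities capped at one are familiar from threshold sampling \citep{DLT}. The variance formula and the optimal distributions below are those of \citet{CFPZ}. Their fixed-budget theorem can also be deduced from their penalized one by the usual Lagrangian sufficiency argument. However, a lower bound on a weighted sum of variance and work does not bound their product, so that shortcut leaves the second optimization in place.

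The closest earlier method is the convex hull construction of \citet{Kahale17,Kahale19}, which minimizes the work-variance product for sums; see also \citet{GS} for a related allocation problem. Kahal\'e lowers the variance profile to its convex hull, for which the square-root rule is feasible. We share this idea of passing to a smaller objective, and the capped function in our proof of Theorem~\ref{product} is, up to a constant factor, the slope of the continuous analogue of his hull. Following his route here would require a continuous-time version of his theorem, including its comparison of profiles by summation by parts, and then an identification of the hull. Our comparison is pointwise and uses only that probabilities are at most one. The discrete problem has also been solved by duality \citep{CLZZ,ZPW}. These discrete methods allow non-monotone weights, which we do not consider.

\emph{Contribution.}
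This note makes two contributions.
\begin{enumerate}
\item We prove Theorems 1--3 of \citet{CFPZ}, including the minimum values, directly from one inequality. None of the three proofs depends on another of the theorems, and smoothness is relaxed to continuity.
\item The same inequality gives a short proof of their comparison with fixed truncation, and extends it from exponential L\'evy processes to non-negatively correlated costs.
\end{enumerate}

\emph{Organization.}
Section~\ref{s2} proves the inequality and the three theorems, Section~\ref{s3} treats fixed truncation, and Section~\ref{s4} concludes. The Appendix justifies an interchange of integrals for costs that change sign.

\section{The Randomized Estimator and a Variance Bound}\label{s2}

Write $G_s:=g(X_s,s)$ for the (jointly measurable) cost process, and let
\[
S:=\int_0^\infty G_s\,ds,\qquad \alpha=\E[S],\qquad \Gamma(s):=\int_s^\infty\E[G_sG_t]\,dt.
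\]
Let $\M$ be the set of distributions $Q$ on $[0,\infty)$ whose survival function $q(s):=Q(N>s)$ is positive for all $s\geq0$. For $N\sim Q$ independent of $X$, the estimator and its work are
\[
I:=\int_0^\infty G_s\frac{1_{\{N>s\}}}{q(s)}\,ds,\qquad \E^Q[N]=\int_0^\infty q(s)\,ds.
\]
Integrals written without limits are over $[0,\infty)$.

\begin{assumption}\label{as}
The function $\Gamma$ is continuous, non-negative and strictly decreasing.
\end{assumption}

This assumption is in force throughout. Like \citet{CFPZ}, we also take the problem to be well defined and finite. Precisely,
\begin{equation}\label{finite}
\E\left[\left(\int|G_s|\,ds\right)^2\right]<\infty,\qquad \int\sqrt{\Gamma}<\infty.
\end{equation}
The first condition is absolute convergence of the integrals defining $\int\Gamma$. Without the second, no $Q$ has both finite variance and finite work, by the next lemma and the inequality $(\int\sqrt\Gamma)^2\leq\int(\Gamma/q)\int q$.

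\begin{lemma}\label{var}
For every $Q\in\M$, we have $\E[I]=\alpha$ and $\Var(I)=2\int(\Gamma/q)-\alpha^2$. Also, $\Var(S)=2\int\Gamma-\alpha^2$.
\end{lemma}

\begin{proof}
The weights $Z_s:=1_{\{N>s\}}/q(s)$ are independent of $X$, with $\E[Z_s]=1$ and $\E[Z_sZ_t]=1/q(s)$ for $s\leq t$. Hence $\E[I]=\alpha$ by Fubini's theorem, and
\[
\E[I^2]=2\int_0^\infty\!\!\int_s^\infty\E[G_sG_t]\,\E[Z_sZ_t]\,dt\,ds=2\int\frac{\Gamma}{q}.
\]
This interchange is Tonelli's theorem when $g$ has one sign; the Appendix covers signed $g$. The same expansion without the weights gives $\E[S^2]=2\int\Gamma$.
\end{proof}

Note that $\Gamma$ is positive and tends to zero. Since $q<1$ eventually, Lemma~\ref{var} gives $\Var(I)>0$. Distributions with infinite work can therefore be discarded in all three problems.

For a level $\theta>0$, define
\[
q_\theta:=\min\left\{1,\sqrt{\Gamma/\theta}\right\},\qquad
L(\theta):=\int q_\theta,\qquad
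A(\theta):=\int(\Gamma-\theta)^+.
\]
The function $q_\theta$ is continuous, positive, non-increasing and tends to zero. It is thus the survival function of some $Q_\theta\in\M$, which has mass $1-q_\theta(0)$ at zero and work $L(\theta)<\infty$.

\begin{lemma}\label{key}
For every $\theta>0$ and every $Q\in\M$ with finite work,
\begin{equation}\label{bound}
\Var(I)\ \geq\ 2A(\theta)-\alpha^2+\frac{2\theta L(\theta)^2}{\E^Q[N]},
\end{equation}
with equality for $Q=Q_\theta$.
\end{lemma}

\begin{proof}
Cut $\Gamma$ at the level $\theta$, that is, write $\Gamma=(\Gamma-\theta)^++\theta q_\theta^2$. Using $q\leq1$ on the first part and Cauchy--Schwarz on the second,
\[
\int\frac{\Gamma}{q}=\int\frac{(\Gamma-\theta)^+}{q}+\theta\int\frac{q_\theta^2}{q}
\ \geq\ \int(\Gamma-\theta)^++\theta\,\frac{\left(\int q_\theta\right)^2}{\int q}.
\]
Both estimates are equalities for $q=q_\theta$, since $q_\theta=1$ wherever $\Gamma>\theta$. Now apply Lemma~\ref{var}.
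\end{proof}

It remains to choose $\theta$. To express the answers in the notation of \citet{CFPZ}, let $t:=\inf\{s\geq0:\Gamma(s)\leq\theta\}$. Splitting the integrals at $t$ gives
\begin{equation}\label{shift}
L(\theta)=t+\frac{1}{\sqrt\theta}\int_t^\infty\sqrt\Gamma,\qquad
A(\theta)=\int_0^t\Gamma-\theta t.
\end{equation}
Levels $\theta\geq\Gamma(0)$ have $t=0$. Levels $\theta<\Gamma(0)$ correspond one-to-one to shifts $t>0$ through $\theta=\Gamma(t)$, and then
\begin{equation}\label{family}
Q_{\Gamma(t)}(N>s)=
\begin{cases}
1&\text{for }s\leq t,\\
\sqrt{\Gamma(s)/\Gamma(t)}&\text{for }s>t.
\end{cases}
\end{equation}

\subsection{Minimizing Variance Plus a Penalty}

\begin{theorem}\label{penalty}
For $\lambda>0$, the quantity $\Var(I)+\lambda\E^Q[N]$ is minimized over $\M$ by
\[
Q^*(N>s)=\min\left\{1,\sqrt{2\Gamma(s)/\lambda}\right\}.
\]
With $s^*:=\inf\{s\geq0:\Gamma(s)\leq\lambda/2\}$, the minimum is
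\[
2\int_0^{s^*}\Gamma+2\sqrt{2\lambda}\int_{s^*}^\infty\sqrt\Gamma+\lambda s^*-\alpha^2.
\]
\end{theorem}

\begin{proof}
Take $\theta=\lambda/2$. By \eqref{bound} and the inequality $L^2/x+x\geq2L$ for $x>0$,
\[
\Var(I)+\lambda\E^Q[N]\geq2A(\theta)+2\lambda L(\theta)-\alpha^2,
\]
with equality for $Q_\theta$. By \eqref{shift}, the right side is the stated value.
\end{proof}

\subsection{Minimizing Variance Under a Budget}

\begin{theorem}\label{budget}
Fix $m>0$, put $m_0:=\int\sqrt\Gamma\big/\sqrt{\Gamma(0)}$, and consider minimizing $\Var(I)$ over all $Q\in\M$ with $\E^Q[N]=m$.

(i) If $m>m_0$, the equation
\[
s^*+\frac{\int_{s^*}^\infty\sqrt\Gamma}{\sqrt{\Gamma(s^*)}}=m
\]
has a unique positive solution. The distribution \eqref{family} with $t=s^*$ is optimal, and the minimum is $2\int_0^{s^*}\Gamma+2\Gamma(s^*)(m-s^*)-\alpha^2$.

(ii) If $m\leq m_0$, then $Q^*(N>s)=m\sqrt{\Gamma(s)}\big/\int\sqrt\Gamma$ is optimal, and the minimum is $\frac2m\left(\int\sqrt\Gamma\right)^2-\alpha^2$.
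\end{theorem}

\begin{proof}
Raising $\theta$ lowers $q_\theta(s)$, strictly so for large $s$. By dominated and monotone convergence, $L$ therefore decreases continuously and strictly from $\infty$ to $0$ on $(0,\infty)$. Take the unique $\theta$ with $L(\theta)=m$. Then $Q_\theta$ is feasible, and for every feasible $Q$, \eqref{bound} reads
\[
\Var(I)\geq2A(\theta)+2\theta m-\alpha^2,
\]
with equality for $Q_\theta$. If $m>m_0=L(\Gamma(0))$, then $\theta=\Gamma(s^*)$ for a unique $s^*>0$, and \eqref{shift} gives (i). Otherwise $\theta\geq\Gamma(0)$, so $A(\theta)=0$ and $\sqrt\theta=\int\sqrt\Gamma/m$, which gives (ii).
\end{proof}

\subsection{Minimizing the Work-Variance Product}

\begin{theorem}\label{product}
Suppose that $\alpha\neq0$ and $\Var(S)>0$. Then the equation
\begin{equation}\label{root}
\frac{\alpha^2}{2}+s^{**}\Gamma(s^{**})-\int_0^{s^{**}}\Gamma=0
\end{equation}
has a unique positive solution. The distribution \eqref{family} with $t=s^{**}$ minimizes $\Var(I)\,\E^Q[N]$ over $\M$, and the minimum is
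\[
2(m^{**})^2\,\Gamma(s^{**}),\qquad\text{where}\quad
m^{**}:=s^{**}+\frac{\int_{s^{**}}^\infty\sqrt\Gamma}{\sqrt{\Gamma(s^{**})}}.
\]
\end{theorem}

\begin{proof}
On $[0,\Gamma(0)]$, the area $A(\theta)=\int(\Gamma-\theta)^+$ is continuous by dominated convergence. It decreases strictly from $\int\Gamma=(\alpha^2+\Var(S))/2$ to $0$. So exactly one $\theta\in(0,\Gamma(0))$ satisfies $2A(\theta)=\alpha^2$. For this level, \eqref{bound} reads
\[
\Var(I)\,\E^Q[N]\geq2\theta L(\theta)^2,
\]
with equality for $Q_\theta$. Write $\theta=\Gamma(s^{**})$. By \eqref{shift}, the equation $2A(\theta)=\alpha^2$ is \eqref{root}, and $L(\theta)=m^{**}$.
\end{proof}

\begin{remark}
The conditions $\alpha\neq0$ and $\Var(S)>0$ are used tacitly by \citet{CFPZ}, in the proofs of their Theorem 3 and Lemma 2. They cannot be dropped: the range of $A$ shows that \eqref{root} has a positive solution only if both hold. Lemma~\ref{key} also settles the two excluded cases. If $\alpha=0$, take $\theta=\Gamma(0)$; the formulas above then hold with $s^{**}=0$. If $\Var(S)=0$, then $2A(\theta)<\alpha^2$, so the product under $Q_\theta$ is less than $2\theta L(\theta)^2=2\bigl(\int\sqrt{\min\{\Gamma,\theta\}}\bigr)^2$. This tends to zero with $\theta$, so the infimum is zero, and it is not attained.
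\end{remark}

\begin{remark}
The minimizer in each theorem is unique. Equality in Lemma~\ref{key} requires that, almost everywhere, $q$ be a constant multiple of $q_\theta$ and $q=1$ on $\{\Gamma>\theta\}$. The constant is one in Theorems~\ref{penalty} and~\ref{budget} because a minimizer has work $L(\theta)$, and in Theorem~\ref{product} because $s^{**}>0$. Right-continuity then gives $q=q_\theta$ everywhere.
\end{remark}

\section{Random Vs.\ Fixed Horizon}\label{s3}

A fourth level, $\theta=\Gamma(m)$, compares $I$ with the fixed truncation estimator $I_m^f:=\int_0^mG_s\,ds$.

\begin{proposition}\label{mse}
Suppose that $\Cov(G_s,G_t)\geq0$ for all $s,t$. Then for every $m>0$ and every $Q\in\M$ with $\E^Q[N]=m$,
\[
\E\left[(I_m^f-\alpha)^2\right]<\Var(I).
\]
\end{proposition}

\begin{proof}
Let $R:=\int_m^\infty G_s\,ds$, so that $\E[R^2]=2\int_m^\infty\Gamma$ and $\Cov(S,R)\geq0$. Take $\theta=\Gamma(m)$ and write $L(\theta)=m+r$. Then $\theta r=\int_m^\infty\sqrt{\theta\Gamma}\geq\int_m^\infty\Gamma$ and $L(\theta)^2/m>m+2r$. By \eqref{bound} and \eqref{shift},
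\[
\Var(I)>2\int_0^m\Gamma-\alpha^2+4\int_m^\infty\Gamma=\Var(S)+\E[R^2].
\]
Since $I_m^f=S-R$, its mean squared error is $\Var(S)+\E[R^2]-2\Cov(S,R)$, which is at most the right side.
\end{proof}

\begin{remark}
Let $X$ be an exponential L\'evy process with $\E[X_s^u]=e^{s\phi(u)}$, and let $G_s=e^{-cs}X_s^\beta$, where $a:=c-\phi(\beta)$ and $b:=2c-\phi(2\beta)$ are positive. Independence of increments gives $\Gamma(s)=e^{-bs}/a$ and $\Cov(G_s,G_t)=e^{-a(t-s)}\Var(G_s)\geq0$ for $s\leq t$. Thus Proposition~\ref{mse} contains Proposition 4 of \citet{CFPZ}. For a Cox--Ingersoll--Ross process with reversion speed $\kappa$ and $G_s=e^{-cs}X_s$, the covariance is $e^{-(\kappa+c)(t-s)}\Var(G_s)\geq0$. The inequality that they observe numerically in this model therefore holds whenever Assumption~\ref{as} does.
\end{remark}

\section{Conclusion}\label{s4}

Cutting $\Gamma$ at a level $\theta$ leaves an upper part, which is best simulated with probability one, and a lower part, which obeys the square-root rule. The distribution $Q_\theta$ is optimal for both parts at once. This explains why one family solves all three problems, and reduces each of them to the choice of a single number.

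\begin{thebibliography}{99}

\bibitem[Cui et~al.(2020)]{CFPZ}
Cui, Z., Fu, M.C., Peng, Y., Zhu, L., 2020. Optimal unbiased estimation for expected cumulative discounted cost. European Journal of Operational Research 286. arXiv:1804.04215.

\bibitem[Cui et~al.(2021)]{CLZZ}
Cui, Z., Lee, C., Zhu, L., Zhu, Y., 2021. On the optimal design of the randomized unbiased Monte Carlo estimators. Operations Research Letters 49, 477--484.

\bibitem[Duffield et~al.(2005)]{DLT}
Duffield, N., Lund, C., Thorup, M., 2005. Learn more, sample less: control of volume and variance in network measurement. IEEE Transactions on Information Theory 51, 1756--1775.

\bibitem[Glasserman and Staum(2003)]{GS}
Glasserman, P., Staum, J., 2003. Resource allocation among simulation time steps. Operations Research 51, 908--921.

\bibitem[Glynn(1983)]{Glynn}
Glynn, P.W., 1983. Randomized estimators for time integrals. Technical Summary Report 2603, Mathematics Research Center, University of Wisconsin--Madison.

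\bibitem[Kahal\'e(2017)]{Kahale17}
Kahal\'e, N., 2017. Randomized dimension reduction for Monte Carlo simulations. arXiv:1708.07466.

\bibitem[Kahal\'e(2019)]{Kahale19}
Kahal\'e, N., 2019. Optimal unbiased estimators via convex hulls. arXiv:1909.02876.

\bibitem[McLeish(2011)]{McLeish}
McLeish, D., 2011. A general method for debiasing a Monte Carlo estimator. Monte Carlo Methods and Applications 17, 301--315.

\bibitem[Rhee and Glynn(2015)]{RG}
Rhee, C.-H., Glynn, P.W., 2015. Unbiased estimation with square root convergence for SDE models. Operations Research 63, 1026--1043.

\bibitem[Stuart(1954)]{Stuart}
Stuart, A., 1954. A simple presentation of optimum sampling results. Journal of the Royal Statistical Society, Series B 16, 239--241.

\bibitem[Zheng et~al.(2023)]{ZPW}
Zheng, C., Pan, J., Wang, Q., 2023. Optimal distributions for randomized unbiased estimators with an infinite horizon and an adaptive algorithm. arXiv:2304.07797.

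\end{thebibliography}

\section*{Appendix}
\subsection*{Lemma~\ref{var} for Signed Costs}

\citet{CFPZ} apply Fubini's theorem to $\E[I^2]$ under their general finiteness convention. We check that \eqref{finite} and $\Gamma\geq0$ suffice for every $Q\in\M$, with the value $+\infty$ allowed.

Let $I_T:=\int G_sZ_{s\wedge T}\,ds$. These weights are bounded by $1/q(T)$, so Fubini's theorem applies and gives
\[
\E[I_T^2]=2\int\frac{\Gamma(s)}{q(s\wedge T)}\,ds,
\]
which increases to $2\int(\Gamma/q)$ as $T\to\infty$. Given $X$ and $(Z_u)_{u\leq T}$, the conditional mean of $Z_s$ is $Z_{s\wedge T}$, so that of the integrable variable $I$ is $I_T$. Jensen's inequality gives $\E[I_T^2]\leq\E[I^2]$. Since $I_T=I$ once $T\geq N$, Fatou's lemma gives $\E[I^2]\leq\lim_T\E[I_T^2]$. Hence $\E[I^2]=2\int(\Gamma/q)$. \qed

\end{document}
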